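# Polynomial Convergence and Exact Termination of the Exchange Method for Wasserstein-Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exchange method solves a Wasserstein-robust optimization problem by alternating a finite master problem with one separation problem per sample. It needs few rounds in practice, but the known general bounds are exponential in the dimension. We prove polynomial bounds for the unmodified method. For generalized linear models with any norm and any compact support, accuracy $\varepsilon$ takes $\tilde O(\varepsilon^{-1-\lfloor r^2/r_c^2\rfloor})$ rounds. Here $r$ is the radius and $r_c$ is the Wasserstein distance from the data to a hyperplane. For nondegenerate problems with $m$ samples of bounded density, the bound becomes polylogarithmic in $1/\varepsilon$ down to $\varepsilon\approx m^{-2}$. For the $\ell_1$ metric on a box, the method then stops at an exact optimum after a number of rounds that is polynomial in the dimension and polylogarithmic in $m$.

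## 1. Introduction

Given samples $\xi^1,\dots,\xi^m\in\mathbb R^d$ and a feasible set $\Theta\subset\mathbb R^n$, consider the problem

$$
\min_{\theta\in\Theta}\ \sup_{P\in\mathcal P}\ H_P(\theta),\qquad H_P(\theta):=\frac1m\sum_{i=1}^m\mathbb E_{s\sim P_i}[h_i(\theta,s)]. \tag{WRO}
$$

The set $\mathcal P$ consists of the tuples $P=(P_1,\dots,P_m)$ in which $P_i$ is a distribution on $\Xi_i\ni\xi^i$ and $\frac1m\sum_i\mathbb E_{P_i}[c(s,\xi^i)]\le r$. When $h_i$ and $\Xi_i$ do not depend on $i$ and $c$ is a metric, the inner problem ranges over the Wasserstein ball of radius $r$ around the empirical distribution. The index $i$ allows each sample to keep its label.

Luo and Mehrotra [12] reformulated this problem as the semi-infinite program

$$
\min_{\theta\in\Theta,\ \lambda\ge0,\ v}\ \lambda r+\frac1m\sum_{i=1}^m v_i\quad\text{s.t.}\quad h_i(\theta,s)-\lambda c(s,\xi^i)\le v_i,\quad s\in\Xi_i,\ i\in[m], \tag{WRO-D}
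$$

and solved it by generating constraints separately for each sample. For logistic regression with box supports and the $\ell_1$ metric, they report averages of at most about 50 rounds with up to 60 features. On their five highest-dimensional data sets, the count fell when $m$ was tripled.

Their theory does not account for this. Finite convergence is proved by a packing argument, which is exponential in the dimension. The linear rate holds only between feasibility cuts and does not bound the number of such cuts. We bound the total number of rounds.

### Contributions and organization of this paper

Below, "poly" is a polynomial in $d$ and the regularity constants. The first two results assume that each $H_P$ is strongly convex and that the ball is strictly less conservative than its support (Assumption 4.4). For logistic regression, strong convexity holds whenever $r<r_c$.

1. **Exact termination.** Take the $\ell_1$ metric on a box and samples with bounded densities. With high probability the method stops at an exact optimum after
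$$\mathrm{poly}\cdot\big(n\log m+\log^2(m+m/r)\big)$$
rounds, although there are $m3^d$ candidate constraints (Theorem 5.5). This holds for logistic regression at every admissible radius. With a randomly perturbed radius it holds for all smooth losses that are exp-concave in the data. For arbitrary data, including integer features, logistic regression needs $\mathrm{poly}\cdot\log^2(2+1/r)+md$ rounds (Theorem 4.6).

2. **A global rate that improves with the sample size.** For random samples, accuracy $\varepsilon$ takes
$$\mathrm{poly}\cdot\tilde O\big(1+n^2/(m^2\varepsilon)\big)$$
rounds (Theorem 5.4). The theorem also covers the Euclidean metric on any convex support. For the quadratic cost it covers any compact support and losses that are neither convex nor concave in the data.

3. **A worst-case exponent that does not depend on the dimension.** For generalized linear models with any norm and support, the exponent of $1/\varepsilon$ is at most $1+\lfloor r^2/r_c^2\rfloor$ (Theorem 4.3). Section 6 shows that $2^{\Omega(r^2/r_c^2)}$ rounds can be necessary, and that the rate in item 2 fails without a density.

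Section 3 interprets each master problem as a distribution in the ball. The curvature of that distribution confines $\theta$, and a one-dimensional argument handles $\lambda$. Section 4 derives the deterministic bounds. Section 5 shows that random data make most separation problems stable, so that few samples still need new constraints near the optimum.

## 2. Literature Review

### 2.1. Wasserstein-robust optimization

Duality for (WRO) is developed in [7, 12, 14]. Compact reformulations are known for piecewise concave losses [14] and for logistic regression with unrestricted features [20]. For smooth losses with bounded or discrete features, the natural formulations have exponentially many constraints [3, 9, 19].

Selvi et al. [19] and Belbasi et al. [3] generate these constraints sample by sample, with a sorting rule for separation. The authors of [3] note that their scheme has no polynomial guarantee. Sinha et al. [21] prove smoothness of the robust objective when $\lambda$ is large enough to make separation strongly concave. We do not assume this.

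### 2.2. Convergence of exchange methods

The method goes back to Kelley [10] and Blankenship and Falk [4]. The central cutting-surface variant is due to Mehrotra and Papp [13]. General bounds are exponential in the dimension [16], and an exponential example appears in [17, §3.3.2].

With a strongly convex objective, $O(1/\varepsilon)$ bounds are known [18, 23], and additional smoothness gives a linear rate [23]. Our use of curvature follows these works. Their results do not apply to (WRO-D), which is nonsmooth and whose objective and constraints are linear in $\lambda$. Flinth et al. [6] prove an eventual linear rate for another exchange method under a nondegeneracy hypothesis at the solution.

Centering methods such as Vaidya's [24] reach accuracy $\varepsilon$ in $\tilde O(n\log(1/\varepsilon))$ rounds. They are different algorithms from the one used in [3, 12, 19], and that guarantee does not give exact termination.

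### 2.3. Probabilistic analysis

The principle that a random perturbation isolates an optimizer comes from [15]. Beier and Vöcking [2] used it to turn approximation guarantees into exact ones. Suggala and Netrapalli [22] proved stability in expectation of randomly tilted nonconvex problems. In our setting the sample itself supplies the tilt. Dey et al. [5] give an average-case analysis of dual decomposition for stochastic integer programs and ask for comparable results on Benders-type methods.

## 3. Reformulation of the Master Problem

This section states the algorithm and proves three lemmas that are used in all of our upper bounds. The norm $\|\cdot\|$ is Euclidean. The following assumption holds throughout.

**Assumption 3.1.** The set $\Theta$ is compact and convex, each $\Xi_i$ is compact, and $r>0$. The cost is continuous, $c(\xi,\xi)=0$, and $0\le c(\cdot,\xi^i)\le\bar c$ on $\Xi_i$. The losses are continuous, are convex in $\theta$, and take values in a common interval of length $\Delta$.

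For $z=(\theta,\lambda)$ put

$$
g_i(z,s)=h_i(\theta,s)-\lambda c(s,\xi^i),\qquad f_i(z)=\max_{s\in\Xi_i}g_i(z,s),\qquad F(z)=\lambda r+\frac1m\sum_i f_i(z).
$$

The value of (WRO-D) is $V=\min F$. Let $z^*=(\theta^*,\lambda^*)$ be a minimizer. Weak duality gives $H_P(\theta)\le F(\theta,\lambda)$ for all $P\in\mathcal P$ and $\lambda\ge0$.

**Algorithm 1 (exchange method).** Start with $Q_i=\{\xi^i\}$. In round $k=1,2,\dots$:

- **Step 1.** Find any minimizer $z_k=(\theta_k,\lambda_k)$ over $\Theta\times\mathbb R_+$ of $F_k(z)=\lambda r+\frac1m\sum_i\max_{s\in Q_i}g_i(z,s)$. Put $\ell_k=F_k(z_k)$.
- **Step 2.** For each $i$, find any maximizer $s_i^k$ of $g_i(z_k,\cdot)$ over $\Xi_i$. Put $\gamma_k=F(z_k)-\ell_k$.
- **Step 3.** Stop if $\gamma_k=0$. Otherwise add each $s_i^k$ to $Q_i$.

The values $\ell_k$ are nondecreasing, and $0\le V-\ell_k\le\gamma_k\le\Delta$. Since $\xi^i\in Q_i$, we have $\lambda_k\le\Delta/r$. Define

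$$
N(\varepsilon)=\#\{k:\gamma_k>\varepsilon\},\qquad \Lambda(\varepsilon)=\log\Big(3+\frac{\Delta(r+\bar c)}{r\varepsilon}\Big).
$$

Note that $N(\varepsilon)$ counts all rounds with a large gap, including those that follow a round with a small gap.

**Lemma 3.2.** *For each round $k$ there is $P\in\mathcal P$ such that $H_k:=H_P$ satisfies*

$$
\min_\Theta H_k=H_k(\theta_k)=\ell_k,\qquad \ell_k\le H_k(\theta_j)\le\ell_j\quad(j\ge k).
$$

*In particular, $\theta_k$ is $\gamma_k$-optimal for (WRO).*

*Proof.* By linear programming duality, $\min_{\lambda\ge0}F_k(\theta,\lambda)$ is the maximum of $H_P(\theta)$ over the $P\in\mathcal P$ supported on the current sets $Q_i$. The minimax theorem gives such a $P$ with $\min_\Theta H_P=\ell_k$. For $j\ge k$ we have $H_P(\theta_j)\le F_k(z_j)\le F_j(z_j)=\ell_j$. The last claim follows from weak duality. ∎

A **$(\gamma,\eta)$-block** is a set of rounds whose gaps exceed $\gamma$ and whose values $\ell_k$ lie in an interval of length $\eta$.

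**Lemma 3.3.** *For each $\gamma\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $\gamma<\Delta$, choose $\eta(\gamma)\in(0,\gamma]$. The rounds with gap above $\varepsilon$ can be partitioned into $(\gamma,\eta(\gamma))$-blocks, with at most $3\gamma/\eta(\gamma)$ blocks for each such $\gamma$.*

*Proof.* Assign round $k$ to $\gamma=\varepsilon$ if $V-\ell_k\le2\varepsilon$. Otherwise assign it to the $\gamma$ with $\gamma<V-\ell_k\le2\gamma$. In both cases $\gamma<\gamma_k$ and $\ell_k\in[V-2\gamma,V]$. Subdivide this interval. ∎

The constraints found in round $j$ define the function

$$
\Phi_j(z)=\lambda r+\frac1m\sum_i g_i(z,s_i^j).
$$

It satisfies $\Phi_j(z_j)=\ell_j+\gamma_j$, $\Phi_j\le F$, and $\Phi_j\le F_k$ for $k>j$. The next lemma shows that the lack of curvature in $\lambda$ costs only a logarithm.

**Lemma 3.4.** *Let $J$ be a $(\gamma,\gamma/8)$-block such that*

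$$
|\Phi_j(\theta_k,\lambda_j)-\Phi_j(\theta_j,\lambda_j)|\le\gamma_j/8\qquad\text{for all }j,k\in J. \tag{3.1}
$$

*Then $|J|=O(\Lambda(\gamma))$.*

*Proof.* The function $\Phi_j$ is affine in $\lambda$. Its slope $a_j$ does not depend on $\theta$, and $|a_j|\le r+\bar c$. Let $j<k$ belong to $J$. From $\Phi_j(z_k)\le\ell_k\le\ell_j+\gamma_j/8$ and (3.1),

$$
a_j(\lambda_j-\lambda_k)\ge\tfrac34\gamma_j. \tag{3.2}
$$

From $\Phi_k(z_j)\le\ell_j+\gamma_j$, $\ell_k\ge\ell_j$ and (3.1),

$$
\tfrac78\gamma_k+a_k(\lambda_j-\lambda_k)\le\gamma_j .
$$

If $a_j$ and $a_k$ have the same sign, these inequalities give $\gamma_k/\gamma_j+a_k/a_j\le4/3$. Hence $\gamma_k|a_k|\le\frac49\gamma_j|a_j|$.

By (3.2), every $j\in J$ other than a last element satisfies

$$
\frac{3\gamma^2r}{4\Delta}\le\gamma_j|a_j|\le\Delta(r+\bar c).
$$

Each sign therefore occurs $O(\Lambda(\gamma))$ times. ∎

**Remark 3.5.** The central master problem of [12] has a centering parameter $B$ and an incumbent value $U$. If the redundant bounds on $v_1,\dots,v_m$ are omitted, eliminating the auxiliary variables turns it into the maximization of $(U-F_k(z))/(2B+1)$. Centering therefore does not change $z_k$. Our bounds apply to that algorithm when it starts from the same sets and stores all $m$ separation solutions in every iteration.

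## 4. Bounds for Arbitrary Data

We first turn curvature into a bound on the number of rounds, and show that the data supply this curvature. We then prove exact termination for product supports.

### 4.1. A polynomial bound

**Definition 4.1.** The problem is **$(\mu,q)$-curved** if for each $P\in\mathcal P$ there is a subspace $U\subset\mathbb R^n$ of dimension at most $q$ such that $H_P(\theta)-\frac\mu2\operatorname{dist}(\theta,U)^2$ is convex on $\Theta$.

The subspace may depend on $P$, so the flat directions may change from round to round.

**Theorem 4.2.** *Suppose the problem is $(\mu,q)$-curved, the losses are $G$-Lipschitz in $\theta$, and $\Theta$ has diameter $R$. Then*

$$
N(\varepsilon)=O\Big(\Lambda(\varepsilon)\Big(\Lambda(\varepsilon)+\frac{G^2}{\mu\varepsilon}\Big)\Big(1+\frac{64GR}{\varepsilon}\Big)^{q}\Big).
$$

*Proof.* Apply Lemma 3.3 with $\rho=\gamma/(32G)$ and $\eta=\min\{\gamma/8,\mu\rho^2/2\}$. The total number of blocks is $O(\Lambda(\varepsilon)+G^2/(\mu\varepsilon))$.

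Let $b$ be the first round of a block and let $U$ be the subspace for $H_b$. Since $\theta_b$ minimizes $H_b$, Lemma 3.2 gives, for every $j$ in the block,

$$
\tfrac\mu2\operatorname{dist}(\theta_j-\theta_b,U)^2\le H_b(\theta_j)-H_b(\theta_b)\le\eta .
$$

Cover the projection of $\Theta$ onto $U$ by at most $(1+2R/\rho)^q$ balls of radius $\rho$, and split the block accordingly. Two iterates in one part are at most $4\rho=\gamma/(8G)$ apart. Thus each part satisfies (3.1), and Lemma 3.4 applies. ∎

Now let $\theta=(\theta_0,w)$ and $h_i(\theta,s)=L_i(\theta_0+w^Ts)$, where $L_i''\ge\alpha>0$ on an interval containing all scores. Let $c(s,\xi)=\|s-\xi\|_c$ for a norm whose dual satisfies $\|w\|_*\ge\omega\|w\|$. Suppose $\|s\|\le S$ on the supports. Define the **critical radius**

$$
r_c=\min\Big\{\frac1m\sum_i|\theta_0+w^T\xi^i|:\ \theta_0\in\mathbb R,\ \|w\|_*=1\Big\}.
$$

It is the least average cost of moving the samples onto a hyperplane.

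**Theorem 4.3.** *For every $r'\in(0,r_c)$, this problem is $(\alpha\delta^2,q)$-curved with*

$$
q=\lfloor(r/r')^2\rfloor,\qquad \delta=\min\Big\{\frac12,\ \frac{\omega(r_c-r')}{2S+2}\Big\}.
$$

*Consequently $N(\varepsilon)=\tilde O(\varepsilon^{-1-\lfloor r^2/r_c^2\rfloor})$. If $r<r_c$, one can take $q=0$.*

The dimension count below is a form of the fact that the 2-summing norm of a $q$-dimensional normed space is $\sqrt q$ [8].

*Proof.* Fix $P\in\mathcal P$. Draw $i$ uniformly and $s\sim P_i$, and put $X=s-\xi^i$. Then $\mathbb E\|X\|_c\le r$.

The Hessian of $H_P$ dominates $\alpha\Sigma$, where $\Sigma=\mathbb E(1,s)(1,s)^T$. Let $U$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue below $\delta^2$. It suffices to show that $\dim U\le(r/r')^2$.

For $u=(u_0,w)\in U$ we have $\mathbb E|u_0+w^Ts|\le\delta\|u\|$. Thus $|u_0|\le\delta\|u\|+S\|w\|$, and so $\|u\|\le(2S+2)\|w\|_*/\omega$. In particular, $u\mapsto w$ maps $U$ injectively onto a subspace $W$. For $w\in W$,

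$$
\mathbb E|w^TX|\ge r_c\|w\|_*-\delta\|u\|\ge r'\|w\|_* .
$$

On $W$ define $\langle w,w'\rangle=\mathbb E[(w^TX)(w'^TX)/\|X\|_c]$, with $0/0=0$. The Cauchy–Schwarz inequality gives $r'^2\|w\|_*^2\le r\langle w,w\rangle$, so this is an inner product. For an orthonormal basis $(w_l)$ of $W$,

$$
\sum_l(w_l^TX)^2=\max_{\langle w,w\rangle\le1}(w^TX)^2\le\frac r{r'^2}\|X\|_c^2 .
$$

Divide by $\|X\|_c$ and take expectations to obtain $\dim W\le r^2/r'^2$. The consequences follow from Theorem 4.2 with $r'$ close to $r_c$. ∎

### 4.2. Exact termination for product supports

From now on, one number $A\ge2$ bounds the regularity constants. The letters $K,K_0,K_1,\dots$ denote quantities of the form $(Ad)^{C}$ with $C$ an absolute constant. The value of $K$ may change between occurrences.

**Assumption 4.4.** We have $|h_i|\le A$ and $c(\cdot,\xi^i)\le A$, and each $h_i$ is $A$-Lipschitz in $\theta$. Moreover:

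1. $H_P$ is $(1/A)$-strongly convex on $\Theta$ for every $P\in\mathcal P$.
2. $V_\infty-V\ge1/A$, where $V_\infty=\min_{\theta\in\Theta}\frac1m\sum_i\max_{s\in\Xi_i}h_i(\theta,s)$.

Theorem 4.3 gives the first condition when $r<r_c$. The second says that the radius constraint matters. We take $\Delta=2A$ and $\bar c=A$, and put $\lambda_0=1/(2A^2)$.

**Lemma 4.5.** *Under Assumption 4.4:*

1. *$N(\varepsilon)\le K\Lambda(\varepsilon)(\Lambda(\varepsilon)+1/\varepsilon)$.*
2. *If $\gamma_k\le1/(2A)$, then $\lambda_k\ge\lambda_0$.*
3. *$\|\theta_k-\theta\|^2\le2A(F(z)-V+\gamma_k)$ for every $z=(\theta,\lambda)\in\Theta\times\mathbb R_+$.*

*Proof.* The first claim is Theorem 4.2 with $q=0$. If $\lambda_k<\lambda_0$, then $F(z_k)\ge V_\infty-A\lambda_k>V+1/(2A)$, which proves the second. For the third,

$$
\frac{\|\theta_k-\theta\|^2}{2A}\le H_k(\theta)-\ell_k\le F(z)-V+\gamma_k .\qquad∎
$$

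**Theorem 4.6.** *Let Assumption 4.4 hold, and suppose that:*

- *$h_i(\theta,s)=L(y_i(\theta_0+w^Ts))$ with $y_i=\pm1$, where $0\le L'\le A$ and $L''\ge1/A$ on an interval containing all signed scores;*
- *$c(s,\xi)=\|s-\xi\|_1$, and each $\Xi_i$ is a product of compact subsets of $\mathbb R$;*
- *the distance from each coordinate of $\xi^i$ to either end of its factor is zero or at least $1/A$.*

*Then Algorithm 1 stops within $K\Lambda(1)^2+md$ rounds and stores at most $Km\Lambda(1)^2$ points.*

*Proof.* Put $\kappa=\lambda_0^2/(2A^5)$. Call round $k$ *late* if $\gamma_k\le(\kappa/4)^2/(2A)$. By Lemma 4.5, at most $K\Lambda(1)^2$ rounds are not late. Late rounds satisfy $\lambda_k\ge\lambda_0$ and $\|\theta_k-\theta^*\|\le\kappa/4$.

We show that each sample receives at most $d$ new points in late rounds. By symmetry, assume $y_i=1$. Let $s$ be the maximizer in a late round with iterate $(\theta_0,w,\lambda)$. Put $u=\theta_0+w^Ts$ and $t=L'(u)$.

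Suppose coordinate $j$ is moved, that is, $\delta=s_j-\xi^i_j\ne0$. Resetting it cannot improve the objective, so

$$
\lambda|\delta|\le L(u)-L(u-w_j\delta)\le tw_j\delta-\frac{(w_j\delta)^2}{2A}. \tag{4.1}
$$

Thus $w_j\delta>0$ and $|w_j|\ge\lambda_0/A$. The objective is strictly convex in $s_j$ on each side of $\xi_j^i$. Hence $s_j$ is the end of its factor in the direction of $w_j$, and $|\delta|\ge1/A$. Now (4.1) gives $t|w_j|\ge\lambda+A\kappa$.

Suppose coordinate $l$ is not moved, although it can move in the direction of $w_l$. Convexity of $L$ and optimality of $s$ give $t|w_l|\le\lambda$. Since $t\le A$,

$$
|w_j|-|w_l|\ge\kappa. \tag{4.2}
$$

The vectors $w$ of two late rounds differ by at most $\kappa/2<\lambda_0/A$. A coordinate moved in either round therefore has a coefficient of the same sign in both. If $j$ were moved only in the first round and $l$ only in the second, adding the two instances of (4.2) would give $2\kappa\le\kappa$.

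The sets of moved coordinates are therefore nested, and each set determines its maximizer. At most $d$ of them are nonempty. Every round with a positive gap stores a new point, so there are at most $md+1$ late rounds. Both bounds follow. ∎

## 5. Bounds for Random Samples

This section proves the main results. The proof of Lemma 5.2, which concerns a single sample, is in Appendix A. Let $\Theta^+$ be the set of points within distance 1 of $\Theta$.

**Assumption 5.1.** The sets $\Theta$ and $\Xi_i$ and the losses $h_i$ are deterministic. The sets have diameter at most $A$, and $c\le A$ on $\Xi_i\times\Xi_i$. On $\Theta^+\times\Xi_i$, the loss $h_i$ is convex and differentiable in $\theta$, $|h_i|\le A$, and both $h_i$ and $\nabla_\theta h_i$ are $A$-Lipschitz in $(\theta,s)$.

The samples are independent. Each coordinate of a sample has a conditional density at most $A$ given its other coordinates. One of the following holds:

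- **(a)** $c(s,\xi)=\|s-\xi\|^2$.
- **(b)** $c(s,\xi)=\|s-\xi\|$, and each $\Xi_i$ is convex.
- **(c)** $c(s,\xi)=\|s-\xi\|_1$, and each $\Xi_i$ is a box.

In cases (b) and (c), $\xi^i$ is almost surely at distance at least $1/A$ from the boundary of $\Xi_i$. In these cases $h_i$ is also differentiable in $s$, $\nabla_sh_i$ is $A$-Lipschitz in $\theta$, and

$$
h_i(\theta,s')\ge h_i(\theta,s)+x+x^2/A,\qquad\text{where }x=\nabla_sh_i(\theta,s)^T(s'-s). \tag{5.1}
$$

Inequality (5.1) is the usual first-order form of exp-concavity. It holds for $\phi(Ws+b)$ whenever $\phi$ is differentiable, Lipschitz and strongly convex on the range of the scores. Examples are binary and multinomial logistic regression, and least squares with several outputs. In the last example, separation includes maximizing a convex quadratic over a box, which is NP-hard.

Assumption 4.4 depends on the realized sample and on $r$. Our theorems state that, with high probability, their conclusions hold whenever that assumption does. Fix a failure probability $\beta\in(0,1)$ and put

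$$
\zeta=\frac{n\log(2m/\beta)}m .
$$

### 5.1. Stability of the separation problem

Put $\tau=1/\lambda$ and $\pi=(\theta,\tau)\in Y:=\Theta^+\times[0,1/\lambda_0]$. The separation problem becomes

$$
\max_{s\in\Xi_i}\ \tau h_i(\theta,s)-c(s,\xi^i). \tag{Sep-$i$}
$$

Let $D_i(\pi,\rho)$ be the diameter of the set of points that solve (Sep-$i$) for some $\pi'\in Y$ with $\|\pi'-\pi\|\le\rho$.

In case (c), a **candidate** is a point each of whose coordinates equals the corresponding coordinate of $\xi^i$ or an endpoint of the box. Let $C_i(\pi,\rho)$ be the number of candidates whose value in (Sep-$i$) is within $\rho$ of the maximum.

**Lemma 5.2.** *Let Assumption 5.1 hold, and fix $\pi\in Y$ and $\rho>0$. Then $\mathbb E D_i(\pi,\rho)\le K\rho$. In case (c), every maximizer is a candidate, and*

$$
\Pr\{C_i(\pi,\rho)\ge2\}\le K\rho,\qquad \Pr\{C_i(\pi,\rho)>K_0\}\le K\rho^5 .
$$

The iterates depend on the data, so we need a uniform version.

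**Lemma 5.3.** *With probability at least $1-\beta$, the following hold for all $\pi\in Y$ and $\rho>0$, the second in case (c):*

$$
\frac1m\sum_iD_i(\pi,\rho)\le K(\rho+\zeta),\qquad \#\{i:C_i(\pi,\rho)\ge2\}\le Km(\rho+\zeta). \tag{5.2}
$$

*Proof.* Take a $(1/m)$-net of $Y$ with at most $(Km)^{n+1}$ points, and the radii $1/m,2/m,\dots,1$. By the Chernoff bound, a sum of independent $[0,1]$-valued variables exceeds twice its mean by more than $3\log(1/\beta')$ with probability at most $\beta'$. Since $D_i\le A$, Lemma 5.2 and a union bound give (5.2) for these points and radii.

If $\|\pi-\pi'\|\le1/m$, then

$$
D_i(\pi,\rho)\le D_i(\pi',\rho+1/m),\qquad C_i(\pi,\rho)\le C_i(\pi',\rho+K/m).
$$

Round the new radius upward to a multiple of $1/m$. If it exceeds 1, the bounds are trivial. ∎

### 5.2. A global rate

**Theorem 5.4.** *Let Assumption 5.1 hold. With probability at least $1-\beta$, for every radius satisfying Assumption 4.4 and every $\varepsilon\in(0,1]$,*

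$$
N(\varepsilon)\le K\Lambda(\varepsilon)\Big(\Lambda(\varepsilon)+\frac{n^2\log^2(2m/\beta)}{m^2\varepsilon}\Big).
$$

*Proof.* We work on the event (5.2), which does not involve $r$. By Lemma 4.5, at most $K\Lambda(1)^2$ rounds have $\lambda_k<\lambda_0$. Discard them.

Consider a $(\gamma,\eta)$-block $J$ of the remaining rounds, with $\eta=\min\{\gamma/20,\rho^2/(2A)\}$ and $\rho\le1/200$ to be chosen. Let $b$ be its first round. By Lemma 3.2 and strong convexity,

$$
H_b(\theta_j)\in[\ell_b,\ell_b+\eta],\qquad \|\theta_j-\theta_b\|\le\rho\qquad(j\in J). \tag{5.3}
$$

Fix $j\in J$ and put $\Psi(\theta)=\Phi_j(\theta,\lambda_j)-H_b(\theta)$. We bound $\nabla\Psi(\theta_j)$ by showing that $\Psi$ cannot become very negative nearby.

Let $\|\theta-\theta_j\|=t\le1$, and let $s_i$ maximize $g_i(\theta,\lambda_j,\cdot)$. The advantage of $s_i$ over $s_i^j$ is nonpositive at $\theta_j$. Its gradient in $\theta$ has norm at most $A\|s_i-s_i^j\|$. So (5.2) gives

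$$
F(\theta,\lambda_j)-\Phi_j(\theta,\lambda_j)\le\frac{At}m\sum_i\|s_i-s_i^j\|\le Kt(t+\zeta).
$$

Weak duality holds on $\Theta^+$, and hence $\Psi(\theta)\ge-Kt(t+\zeta)$.

On the other hand, $\Psi(\theta_j)\le\gamma_j+\eta\le2\gamma_j$, and $\nabla\Psi$ is $2A$-Lipschitz. A step of length $t$ against the gradient therefore shows that

$$
\|\nabla\Psi(\theta_j)\|\le2\gamma_j/t+K(t+\zeta).
$$

Take $t=200\rho$. With (5.3), we obtain for all $k\in J$

$$
|\Phi_j(\theta_k,\lambda_j)-\Phi_j(\theta_j,\lambda_j)|\le\frac{\gamma_j}{50}+K_1\rho(\rho+\zeta)+\eta .
$$

Choose

$$
\rho=\min\Big\{\frac1{200},\ \sqrt{\frac\gamma{40K_1}},\ \frac\gamma{40K_1\zeta}\Big\}.
$$

The bound is then at most $(\frac1{50}+\frac1{20}+\frac1{20})\gamma_j<\gamma_j/8$. Lemma 3.4 gives $|J|=O(\Lambda(\gamma))$.

Finally, $\gamma/\eta\le K(1+\zeta^2/\gamma)$ for $\gamma<\Delta$. By Lemma 3.3 there are at most $K(\Lambda(\varepsilon)+\zeta^2/\varepsilon)$ blocks. ∎

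### 5.3. Exact termination in polylogarithmically many rounds

Theorem 5.4 is polylogarithmic until the gap reaches order $\zeta^2$. Below that level we use the fact that the method keeps a separate set of constraints for each sample.

**Theorem 5.5.** *Let Assumption 5.1 hold in case (c). Consider the statement: if Assumption 4.4 holds, then Algorithm 1 stops at an exact optimum within*

$$
K\big(\Lambda(1/m)^2+n\log(2m/\beta)\big)
$$

*rounds.*

1. *For the losses of Theorem 4.6, the statement holds simultaneously for all radii with probability at least $1-\beta$.*
2. *For general losses, let $r$ be independent of the samples with density at most $A$. Then the statement holds with probability at least $1-\beta-Kn^2\log^2(2m/\beta)/m$.*

*Proof.* In part 1 we may assume $\zeta\le\kappa/4$, with $\kappa$ as in the proof of Theorem 4.6. Otherwise $m\le Kn\log(2m/\beta)$, and that theorem suffices. In part 2 we may assume $m\zeta^2\le1$, since otherwise the probability bound is empty.

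We work on the event (5.2). Put $\varepsilon_0=\zeta^2/(2A)$, and now call a round *late* if $\gamma_k\le\varepsilon_0$. By Theorem 5.4, at most $K\Lambda(1/m)^2$ rounds are not late. By Lemma 4.5, late rounds satisfy

$$
\lambda_k\ge\lambda_0,\qquad\|\theta_k-\theta^*\|\le\zeta,\qquad F(z_k)\le V+\varepsilon_0 .
$$

There are finitely many candidates, so the algorithm stops. Let $z^-$ and $z^+$ be late iterates with the smallest and largest multipliers $\lambda^-$ and $\lambda^+$. Let $\pi^\pm$ be the corresponding points of $Y$.

*Step 1: all but $Km\zeta$ samples have the same unique maximizer in every late round.*

Put $\sigma=4A\zeta/\lambda_0$. Changing $\theta$ by $2\zeta$ changes each value in (Sep-$i$) by at most $\sigma/2$. By (5.2), all but $Km\zeta$ samples have $C_i(\pi^-,\sigma)=C_i(\pi^+,\sigma)=1$. Consider such a sample, with maximizers $s^-$ and $s^+$.

Suppose $s^-=s^+$. For each late round $k$, this point is the unique maximizer at $(\theta_k,\lambda^-)$ and at $(\theta_k,\lambda^+)$. Since $g_i$ is affine in $\lambda$, it is the unique maximizer at $z_k$.

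Suppose $s^-\ne s^+$. Let $s$ be a maximizer at the midpoint $\bar z$ of $z^-$ and $z^+$. It is a candidate, and it differs from at least one of $s^\pm$. By convexity of $g_i$ in $z$,

$$
f_i(z^-)+f_i(z^+)\ge g_i(z^-,s)+g_i(z^+,s)+\lambda_0\sigma\ge2f_i(\bar z)+\lambda_0\sigma .
$$

Every $f_i$ is convex, and $F(z^-)+F(z^+)-2F(\bar z)\le2\varepsilon_0$. So this second case occurs for at most $2m\varepsilon_0/(\lambda_0\sigma)\le m\zeta$ samples.

*Step 2: every sample has at most $K$ distinct maximizers over all late rounds.*

In part 1, the proof of Theorem 4.6 gives the bound $d+1$. For part 2, put $\nu=m^{-1/2}\ge\zeta$.

We first localize the multiplier. The function $\varphi(\lambda)=\min_{\theta\in\Theta}\frac1m\sum_if_i(\theta,\lambda)$ is convex and does not depend on $r$. On $[\lambda^-,\lambda^+]$, the function $\lambda r+\varphi(\lambda)$ takes values in $[V,V+\varepsilon_0]$.

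Suppose $1/\lambda^--1/\lambda^+>3\nu$. Then for some integer $1\le j\le1/(\lambda_0\nu)$, the point $1/(j\nu)$ lies in $[\lambda^-,\lambda^+]$ at distance at least $\lambda_0^2\nu$ from both ends. Writing $\varphi'$ for the right derivative, we get

$$
\big|r+\varphi'(1/(j\nu))\big|\le\frac{\varepsilon_0}{\lambda_0^2\nu}.
$$

Given the samples, the probability that $r$ satisfies one of these inequalities is at most $K\varepsilon_0/\nu^2\le Km\zeta^2$. Outside this event, all late values $1/\lambda_k$ are within $4\nu$ of one multiple $j\nu\in[0,1/\lambda_0]$.

Next we remove the dependence of $\theta_k$ on sample $i$. Let $z^{(i)}=(\theta^{(i)},\lambda^{(i)})$ minimize $F-f_i/m$, chosen measurably from $r$ and the other samples. Since $|f_i|\le A$, we have $F(z^{(i)})\le V+2A/m$. Lemma 4.5 gives $\|\theta_k-\theta^{(i)}\|\le K\nu$ in late rounds.

All late maximizers of sample $i$ are therefore counted by $C_i((\theta^{(i)},j\nu),K\nu)$. For each fixed $j$, the point $(\theta^{(i)},j\nu)$ is independent of $\xi^i$. By Lemma 5.2, this count is at most $K_0$ for all $i$ and $j$, except with probability

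$$
m\cdot\frac K\nu\cdot\nu^5=\frac Km\le Km\zeta^2 .
$$

*Step 3: counting.* The first late round stores the maximizers of all the samples covered by Step 1. Every subsequent late round with a positive gap stores a new point for one of the other $Km\zeta$ samples. By Step 2, there are at most $2+Km\zeta=2+Kn\log(2m/\beta)$ late rounds. ∎

## 6. Two Slow Instances

We show that the dependence on $r/r_c$ and the density hypothesis cannot be removed. Both instances make the method count in binary. They use the known cover inequalities for lexicographic constraints [11]. All master and separation problems in them have unique solutions.

Let $M\ge2$. For $0\le k<2^M$, let $v^k\in\{0,1\}^M$ be the binary digits of $k$, indexed by $l=0,\dots,M-1$. Let $Z_k$ be the set of zero digits, and put $b_l=2^{l-M}$. For $(x,u)\in[0,1]^M\times[0,1]$ define

$$
\phi_*=b^Tx+u,\qquad \phi_k=b^Tx+\Big(2+\frac{|Z_k|}M\Big)\Big(1-\sum_{l\in Z_k}x_l\Big)\quad(k<2^M-1),
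$$

and $\psi_k=\max\{\phi_*,\phi_0,\dots,\phi_{k-1}\}$. At the all-ones point, $\phi_*$ is strictly larger than every $\phi_k$.

**Lemma 6.1.** *We have $\psi_k(v^k,0)=k2^{-M}$ and*

$$
\psi_k(x,u)\ge k2^{-M}+\frac{\|(x,u)-(v^k,0)\|_1}{(M+1)2^M}.
$$

*For $k<2^M-1$, the function $\phi_k$ is the unique largest at $(v^k,0)$, and it exceeds $\psi_k$ there by more than 2.*

*Proof.* At $(v^k,0)$, the difference $\phi_j-b^Tv^k$ equals $2+|Z_j|/M$ if $Z_j\subseteq Z_k$ and is nonpositive otherwise. The inclusion forces $j\ge k$. This proves the first and last claims.

Put $t=\psi_k-b^Tx\ge u\ge0$ and $X=\sum_{l\in Z_k}x_l$. For each $l\notin Z_k$, the set $\{l\}\cup\{l'\in Z_k:l'>l\}$ equals $Z_j$ for some $j<k$. Hence

$$
x_l+\sum_{l'\in Z_k,\ l'>l}x_{l'}\ge1-t. \tag{6.1}
$$

Multiply by $2^l$ and sum over $l\notin Z_k$. Since $\sum_{l<l'}2^l=2^{l'}-1$, we get $2^Mb^Tx\ge k(1-t)+X$. Thus $\psi_k\ge2^{-M}(k+t+X)$. By (6.1), each coordinate of $(x,u)$ is within $t+X$ of that of $(v^k,0)$. ∎

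Let $\mathcal S\subset[-3,3]^{M+2}$ be the set of coefficient vectors of $\phi_*$ and the $\phi_k$, viewed as linear functions of $(x,u,1)$.

**Proposition 6.2.**

1. *For each $d\ge4$ there is a logistic regression instance with the Euclidean metric, $O(d^2)$ samples and scores in $[-6,6]$, for which $r^2/r_c^2\le147d$ and $N(1/d)\ge2^{d-2}-1$.*
2. *For every $m$ and arbitrarily small $\varepsilon$, there is an instance with $n,d,A=O(\log(1/\varepsilon))$ and $N(\varepsilon)=\Omega(1/(\varepsilon\log(1/\varepsilon)))$. It satisfies Assumptions 4.4 and 5.1(a), except for the density condition.*

*Proof.* For part 1, take $d=M+2$ and $L(t)=\log(1+e^t)$. Let $\Theta$ consist of the points with $\theta_0=0$ and $w=(x,u,1)/M$. Let the samples be $-2\cdot\mathbf 1+e^i$, where the $e^i$ form a 4-wise independent family of $O(d^2)$ sign vectors [1]. Let $\Xi$ be the convex hull of the samples and $\mathcal S$, and let $r=7\sqrt d$.

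Any affine function $T$ of a uniformly drawn sample satisfies $\mathbb ET^4\le3(\mathbb ET^2)^2$. By Hölder's inequality, $\mathbb E|T|\ge(\mathbb ET^2/3)^{1/2}$. Thus $r_c\ge1/\sqrt3$.

Since $r$ exceeds the diameter of $\Xi$, every master solution has $\lambda=0$. The samples have negative coordinates, so round 1 selects the all-ones point and returns the vector of $\phi_*$. Its score dominates those of the samples on all of $\Theta$. By Lemma 6.1 and induction, round $k+2$ selects $(v^k,0)$. Its gap exceeds $1/M$ for every $k<2^M-1$.

For part 2, put $B=9(M+2)$ and $\varepsilon=1/(4(M+1)2^M)$. Append one coordinate to each vector of $\mathcal S$ so that its squared norm is $B$. Let $\Xi$ consist of these vectors and the origin, and place all samples at the origin. Take $\theta=\varepsilon(x,u)$, the quadratic cost, $r=B/2$, and

$$
h(\theta,s)=\tfrac12\|\theta-\varepsilon\mathbf 1\|^2+(\theta,\varepsilon,0)^Ts+\|s\|^2/B .
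$$

Every $H_P$ is 1-strongly convex, $V_\infty-V\ge1/2$, and $A=O(M)$ suffices.

Round 1 again returns the vector of $\phi_*$. Once $\phi_0,\dots,\phi_{k-1}$ are also stored, the optimal multiplier satisfies $\lambda B=1+\varepsilon\psi_k$. The master then minimizes

$$
\tfrac12\|\theta-\varepsilon\mathbf 1\|^2+\tfrac12(1+\varepsilon\psi_k).
$$

As a function of $(x,u)$ in the $\ell_1$ norm, the first term is $\varepsilon^2$-Lipschitz. By Lemma 6.1, the second grows at rate at least $2\varepsilon^2$ away from $(v^k,0)$. So the master selects $(v^k,0)$, and separation returns the vector of $\phi_k$ with gap above $2\varepsilon$. Hence $N(\varepsilon)\ge2^M-1$. ∎

## 7. Concluding Remarks

Under the stated conditions, the exchange method for (WRO) needs no added stabilization. Distributions near the data supply curvature, and randomness in the data supplies smoothness down to scale about $n/m$. For box supports, the separate constraint sets then finish the computation exactly.

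The results count rounds with exact master and separation oracles, and they require convexity in $\theta$. The degrees of the polynomials $K$ are not optimized, and for the logistic loss $A$ grows exponentially with the bound on the scores. The bounds therefore describe scaling and do not predict the observed counts. We have not proved that the term in $1/(m^2\varepsilon)$ can be removed for the Euclidean and quadratic costs, or that Theorem 5.5(2) holds for every fixed radius.

## Appendix A. Proof of Lemma 5.2

We drop the index $i$. The three estimates are trivial when $\rho\ge1/K$, so we may assume $\rho\le1/K$ wherever needed.

In case (a), let $\Omega$ be the set of points within distance 1 of $\operatorname{conv}\Xi$. In the other cases, let $\Omega$ be the set of points of $\Xi$ at distance at least $1/(2A)$ from its boundary. The set $\Omega$ is convex and contains the ball of radius $1/(2A)$ around the sample.

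### Branches

A **branch** $a$ is a map $\xi\mapsto s_a(\xi)$ of the following kind:

- in case (a), a constant map into $\Xi$;
- in case (b), the identity or a constant map into the boundary of $\Xi$;
- in case (c), one of the $3^d$ maps that leave each coordinate fixed or send it to a specified endpoint.

Every maximizer is the value of a branch. Otherwise, in case (b) or (c), it could be moved both ways along the ray from $\xi$ or along a coordinate, with the cost changing linearly at rate 1. Stationarity would make the derivative of $h$ in that direction nonzero. Then (5.1) would give a strictly better point.

Put

$$
G_a(\xi)=\tau h(\theta,s_a(\xi))-c(s_a(\xi),\xi),\qquad p_a=\nabla G_a(\xi),\qquad \hat f=\max_aG_a .
$$

On $\Omega$ we have $\|p_a\|\le K$, and $G_a+A\|\xi\|^2$ is convex. In case (c), $G_a$ itself is convex. The **slack** of $a$ is $\hat f(\xi)-G_a(\xi)$.

### The gradient determines a near-maximizer

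We claim that there is $K_2$ such that, at the sample, any two branches with slack at most $1/K_2$ satisfy

$$
\|s_a-s_b\|\le K_2\|p_a-p_b\|_\infty. \tag{A.1}
$$

In case (a), this follows from $p_a=2(s_a-\xi)$.

For two boundary branches in case (b), $p_a$ is the unit vector pointing from $\xi$ to $s_a$. Thus $s_a=\xi+p_a/\chi(p_a)$, where $\chi$ is the gauge of $\Xi-\xi$. The gauge is $A$-Lipschitz and is at least $1/A$ on unit vectors, which gives (A.1).

In the remaining situations it suffices to show that $a\ne b$ implies $\|p_a-p_b\|_\infty\ge1/K$. If the branches send some coordinate to opposite endpoints, that norm is at least 2.

Otherwise, after exchanging $a$ and $b$ if necessary, $b$ moves some coordinates that $a$ leaves fixed. In case (b) this means that $a$ is the identity. Let $v$ be the displacement under $b$ of those coordinates, and put

$$
\ell=p_b^Tv,\qquad x=p_a^Tv=\tau\nabla_sh(\theta,s_a)^Tv .
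$$

The point $s_a+v$ is feasible, and its cost exceeds that of $s_a$ by exactly $\ell\ge1/A$. By (5.1) and the bound on the slack of $a$,

$$
x+\lambda_0x^2/A\le\ell+1/K_2 .
$$

If $x<\ell/2$, then $\ell-x\ge1/(2A)$. If $x\ge\ell/2$, then $\ell-x\ge\lambda_0/(4A^3)-1/K_2$. For large $K_2$, both cases give $(p_b-p_a)^Tv\ge\lambda_0/(8A^3)$. Since $\|v\|_1\le A\sqrt d$, this proves (A.1).

### The first two estimates

For $\eta\le1/(2A)$ put

$$
T=\sum_{j=1}^d\big[\hat f(\xi+\eta e_j)+\hat f(\xi-\eta e_j)-2\hat f(\xi)+2A\eta^2\big].
$$

Along the $j$th coordinate line, the $j$th term is the second difference of a convex function whose slope varies by at most $K$. It is therefore nonnegative, and its integral over the possible values of $\xi_j$ is at most $K\eta^2$. The density bound gives

$$
\mathbb ET\le K\eta^2. \tag{A.2}
$$

Let $a$ be maximal and let $b$ be any branch. Choose $e=\pm e_j$ with $(p_b-p_a)^Te=\|p_b-p_a\|_\infty$. Bound $\hat f(\xi+\eta e)$ from below using $b$, and $\hat f(\xi-\eta e)$ using $a$. This gives

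$$
T\ge\eta\|p_b-p_a\|_\infty-\operatorname{slack}(b). \tag{A.3}
$$

Suppose $b$ is maximal for some $\pi'$ within $\rho$ of $\pi$. Since $h$ and $\nabla_\theta h$ are Lipschitz in $s$, the slack of $b$ at $\pi$ is at most $K_3\rho\|s_a-s_b\|$. Take $\eta=2K_2K_3\rho$. Then (A.1) and (A.3) give $\|s_a-s_b\|\le2K_2T/\eta$ for all such $b$. By (A.2), $\mathbb ED(\pi,\rho)\le K\rho$.

In case (c), distinct candidates are at least $1/A$ apart. By (A.1), the gradients of the branches with slack at most $\rho$ are at least $\kappa_1=1/(AK_2)$ apart in the maximum norm. If there are two such branches, (A.3) with $\eta=2\rho/\kappa_1$ gives $T\ge\rho$. Markov's inequality and (A.2) yield $\Pr\{C(\pi,\rho)\ge2\}\le K\rho$.

### The fifth-order estimate

Consider these separated gradients in case (c). If they all lie within $\kappa_1/4$ of an affine subspace of dimension at most four, their projections onto it are $\kappa_1/2$ apart. There are then at most $K_0$ of them, for a suitable $K_0$.

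So if $C(\pi,\rho)>K_0$, we can choose six gradients in succession, each at distance at least $\kappa_1/4$ from the affine hull of its predecessors. They span a simplex of five-dimensional volume at least $1/K$. By the Cauchy–Binet formula, its projection onto some set $I$ of five coordinates also has volume at least $1/K$. This projection has diameter at most $K$, so it contains a ball of radius $2\kappa_2$, where $\kappa_2=1/K$.

Fix $I$ and condition on the other coordinates. Let $E$ be the set of possible sample values in this five-dimensional section for which such a ball exists. Take $\xi\in E$ and any $p$ within $\kappa_2$ of the center of its ball. The branches are convex, so for $\xi+v$ in the section,

$$
\hat f(\xi+v)-p^Tv\ge\hat f(\xi)-\rho+\kappa_2\|v\| .
$$

The left side is therefore minimized at some $v$ with $\|v\|\le\rho/\kappa_2$, which gives an interior point of the section. Hence $p$ is a subgradient of the restricted function $\hat f$ at a point within $\rho/\kappa_2$ of $\xi$.

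All subgradients at interior points have norm at most $K$. The vectors that are subgradients at two distinct points form a null set, because the conjugate function is differentiable almost everywhere. Comparing volumes, $E$ contains at most $(K/\kappa_2)^5$ points with mutual distances above $2\rho/\kappa_2$. Thus $E$ has five-dimensional volume at most $K\rho^5$.

By the chain rule, the conditional density of the five coordinates is at most $A^5$. Summing over the at most $d^5$ choices of $I$ gives $\Pr\{C(\pi,\rho)>K_0\}\le K\rho^5$. ∎
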